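# Closed-loop control by thermostats: the number of devices and the non-optimality of lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a reaction-diffusion process with small diffusion $D$ in a bounded Lipschitz domain of dimension $d\ge2$. It is controlled by independent thermostats of identical shape, each measuring where it acts. The reaction term is Lipschitz and is steepest at the unstable equilibrium. The devices are radial, have sharp edges, detect every unstable frequency, and have radius proportional to $\sqrt D$.

We compare the least number of devices which stabilize the equilibrium globally with the number $N$ of unstable modes, as $D\to0$. For an explicit shape of radius $R\sqrt D$, asymptotically $(1+CR^{-2})N$ devices suffice. For every fixed shape, at least $(1+\varepsilon)N$ are necessary, with $\varepsilon>0$ depending on the shape. Devices on a lattice need at least $N/\Delta_d$, where $\Delta_d$ is the density of the densest lattice packing of balls. Even for plain discs of radius $3\sqrt D$ in the plane, a periodically distorted hexagonal arrangement beats every lattice.

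*2020 MSC:* 35K58, 35P20, 35Q93, 93D15, 52C17.

## 1. Introduction

We ask how many thermostats are needed to hold a reaction-diffusion process at an unstable state, and where they should be placed. The model is

$$
y_t-D\Delta y=f(y)+\sum_{j=1}^J g_j(x)\kappa_j(t)\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

together with

$$
\beta_j\kappa_j'+\kappa_j=w_j\Big(\int_\Omega g_j\,(y-y^*)\,dx\Big),\qquad g_j(x)=\sigma\Big(\frac{x-x_j}{\sqrt D}\Big). \tag{1.2}
$$

Here $y^*$ is the *reference trajectory*, $w_j$ are the *switching functions* and $\beta_j$ are the *lags*. All devices have the same *profile* $\sigma$. Their *locations* $x_j\in\mathbb R^d$ are to be chosen.

The mathematical study of thermostats for parabolic equations goes back to Glashoff and Sprekels [2]. Devices acting inside the domain were considered in [3]. Dudziuk [1] proved well-posedness for a class of models containing (1.1)–(1.2) and simulated disc-shaped devices on a square. In his experiments, arrays of 16 and 36 devices failed to hold the unstable state, while 64 succeeded. He asked how many devices can be dispensed with and whether they can be located better. He also raised the question of when the attractor is a single point.

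For related feedbacks without lag, Azouani and Titi [4] showed in one dimension that a number of devices comparable with the number of unstable modes is enough. Azmi, Kunisch and Rodrigues [5] obtained global tracking in dimension up to three with sufficiently fine rectangular arrays. Different locations are compared in [6] in one dimension, and numerically in [7] for another equation. We know of no earlier result which gives the optimal constant for identical local devices in dimension $d\ge2$, or which decides whether regular arrays are optimal.

The main objective of this work is to answer these two questions. The assumptions are listed in Section 2. In brief, $f$ is Lipschitz with $f(0)=0$ and $f'\le f'(0)=1$. The profile is radial and compactly supported, jumps at its edge, and satisfies $\hat\sigma\ne0$ on the closed unit ball. Let $J_\sigma(D)$ be the least number of devices which can make $y^*=0$ globally asymptotically stable. By Weyl's law, the number of unstable modes is asymptotic to

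$$
N(D)=\frac{\omega_d}{(2\pi)^d}\,|\Omega|\,D^{-d/2},
$$

where $\omega_d$ is the volume of the unit ball. We prove the following for $d\ge2$ and arbitrary lags.

**The optimal constant is one.** For the profile $\sigma_R(x)=I_0\big(\sqrt{R^2-|x|^2}\big)\mathbf 1_{|x|\le R}$, where $I_0$ is the modified Bessel function and $R\ge1$,

$$
\limsup_{D\to0}\ J_{\sigma_R}(D)/N(D)\le 1+C_dR^{-2}.
$$

**No profile attains it.** For every profile as above,

$$
\liminf_{D\to0}\ J_\sigma(D)/N(D)>1 .
$$

**Lattices stay away from it.** Lattice locations need at least $(1/\Delta_d-o(1))N(D)$ devices. This is an excess of more than 10% in the plane and 35% in space. For rectangular arrays the excess is more than 27% and 90%, respectively.

**Lattices are not optimal even for discs.** If $d=2$ and $\sigma$ is the indicator of the disc of radius 3, then $\limsup J_\sigma(D)/N(D)<1/\Delta_2$.

The lower bounds concern the architecture (1.2). With feedback from the whole state, the number of actuators is governed instead by eigenvalue multiplicities, see [8].

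These results have counterparts in sampling theory. The number $N(D)$ corresponds to Landau's density [9], and the packing bound to the theorem of Petersen and Middleton [10]. Wan [11] and Ortega-Cerdà [12] recently proved that a ball has no Riesz basis of exponentials. Huang [13] obtained a density gap for exponential frames on a ball with a given ratio of frame bounds. Our gap comes from the same geometric fact as in [12]: a sphere has negligible overlap with its translates. However, we have no frame bounds at our disposal, since the gains are unrestricted and the devices may cluster. The proof is therefore different.

Section 2 sets the problem. Section 3 reduces stabilization to a constrained eigenvalue and shows that the same condition gives a one-point attractor. Section 4 concerns the number of devices and Section 5 their locations. Section 6 explains the experiment of [1] mentioned above.

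## 2. Setting the problem — assumptions and the constrained eigenvalue

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and $B_a$ for the ball of radius $a$ about the origin. The operator $u\mapsto(u,g)g$ is denoted by $g\otimes g$. We put

$$
\hat u(\xi)=\int u\,e^{-i\xi\cdot x}dx,\qquad s=\hat\sigma^2,\qquad \rho_0=\omega_d/(2\pi)^d .
$$

Our assumptions are:

- **(I)** $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain.
- **(II)** $f\in C^2(\mathbb R)$ is globally Lipschitz, $f(0)=0$ and $f'\le f'(0)=1$.
- **(III)** $\beta_1,\beta_2,\dots$ are given positive numbers. The functions $w_j$ are globally Lipschitz, of class $C^2$ near $0$, and $w_j(0)=0$.
- **(IV)** $\sigma$ is real and radial. For some $r>0$ it vanishes outside $\overline{B_r}$, is continuous on $\overline{B_r}$, and is nonzero on $\partial B_r$. Moreover $\hat\sigma(\xi)\neq0$ for $|\xi|\le1$.

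In the plane, the indicator of any disc of radius less than $3.83$ satisfies (IV). By [1, Corollary 3.5], the system has a unique global weak solution for all data in $L^2(\Omega)\times\mathbb R^J$ and all $y^*\in L^\infty_{loc}([0,\infty);L^2(\Omega))$.

**Definition 2.1.** A finite set of locations is *stabilizing* if, for $y^*=0$ and some switching functions satisfying (III), the zero state is Lyapunov stable and attracts every solution in $L^2(\Omega)\times\mathbb R^J$. The least cardinality of a stabilizing set is $J_\sigma(D)$.

In Sections 3–5 we measure lengths in units of $\sqrt D$. The domain becomes $\Omega_L=L\Omega$ with $L=D^{-1/2}$, the diffusion coefficient becomes 1, and the devices become $\sigma_x=\sigma(\cdot-x)$. A constant factor is absorbed in $w_j$. Then $N(D)=\rho_0|\Omega_L|$.

Functions on $\Omega_L$ are extended by zero, so that $(u,\sigma_x)=(\sigma*u)(x)$. We write

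$$
\Sigma_a=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial\Omega_L)<a\}.
$$

For fixed $a$ we have $|\Sigma_a|=O(L^{d-1})$. Let $Q(u)=\|\nabla u\|^2-\|u\|^2$, and let $A=-\Delta-1$ be the corresponding Neumann operator. For a finite set $X\subset\mathbb R^d$ define

$$
\lambda(X)=\min\big\{\|\nabla u\|^2:\ u\in H^1(\Omega_L),\ \|u\|=1,\ (u,\sigma_x)=0\text{ for all }x\in X\big\}.
$$

Allowing complex $u$ does not change $\lambda(X)$.

## 3. Properties of the system

**Theorem 3.1.** *Assume (I)–(IV) and let $X=\{x_1,\dots,x_J\}$.*

*(a) If $\lambda(X)<1$ and $y^*=0$, the zero state is unstable for all switching functions.*

*(b) Let $\lambda(X)>1$ and $\operatorname{diam}\Omega_L>2r$. Take $w_j(m)=-\gamma m$ with $\gamma$ large enough. Then there are $C,c>0$ such that any two solutions with the same reference trajectory satisfy*

$$
\|(y,\kappa)(t)-(\tilde y,\tilde\kappa)(t)\|\le Ce^{-ct}\|(y,\kappa)(0)-(\tilde y,\tilde\kappa)(0)\|.
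$$

*In particular, $X$ is stabilizing, and every solution of the uncontrolled equation can be tracked. For every time-independent $y^*$ the attractor is one point.*

**Proof.** (a) For $z\ge0$ consider the self-adjoint operator

$$
z+A-\sum_j\frac{w_j'(0)}{1+\beta_jz}\,\sigma_{x_j}\otimes\sigma_{x_j}.
$$

Its lowest eigenvalue is continuous in $z$ and tends to $+\infty$. At $z=0$ it is at most $\lambda(X)-1<0$. Hence the operator has a null vector $u$ for some $z>0$. Then

$$
y=e^{zt}u,\qquad \kappa_j=e^{zt}\,w_j'(0)(u,\sigma_{x_j})/(1+\beta_jz)
$$

solves the linearized system.

The remainders $f(m)-m$ and $w_j(m)-w_j'(0)m$ are bounded by $C|m|^{1+2/d}$. Also $L^\infty(0,1;L^2)\cap L^2(0,1;H^1)$ embeds in $L^{2+4/d}(\Omega_L\times(0,1))$. So, by the energy estimate, the time-one map differs from its linearization by $O(\|(y_0,\kappa_0)\|^{1+2/d})$. The linearization has spectral radius greater than one. These two facts imply instability [17, Theorem 5.1.5].

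(b) Let $V\subset L^2(\Omega_L)$ be the span of the devices and let $W=H^1\cap V^\perp$. The edge of every device which is nonzero on $\Omega_L$ meets $\Omega_L$, and jumps across distinct spheres cannot cancel. Thus $V\cap H^1=\{0\}$. The closure of $W$ in $L^2$ is $V^\perp$, so the natural map $L^2\to W^*$ is injective on $H^1$. By Rellich's theorem and the usual contradiction argument, for every $\eta>0$,

$$
\|u\|\le\eta\|u\|_{H^1}+C_\eta\|u\|_{W^*},\qquad u\in H^1(\Omega_L). \tag{3.1}
$$

The difference $(u,k)$ of two solutions satisfies

$$
u_t=\Delta u+a(x,t)u+\sum_jk_j\sigma_{x_j},\qquad \beta_jk_j'+k_j=-\gamma(u,\sigma_{x_j}), \tag{3.2}
$$

with $-\operatorname{Lip}f\le a\le1$. For $E=\|u\|^2+\gamma^{-1}\sum\beta_jk_j^2$ we obtain

$$
\tfrac12E'\le-Q(u)-\gamma^{-1}|k|^2\le E. \tag{3.3}
$$

It suffices to find $q<1$ such that $E(1)\le qE(0)$ for all large $\gamma$ and all such $a$.

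Suppose there is none. Then there are solutions $(u_n,k_n)$ of (3.2) with $\gamma_n\to\infty$, $E_n(0)=1$ and $\liminf E_n(1)\ge1$. By (3.3), $E_n$ is bounded on $[0,1]$ and $u_n$ is bounded in $L^2(0,1;H^1)$. Test functions in $W$ do not see the control term, so $\partial_tu_n$ is bounded in $L^2(0,1;W^*)$.

By the Arzelà–Ascoli theorem, a subsequence converges in $C([0,1];W^*)$. By (3.1), it converges in $L^2(0,1;L^2)$ to some $u$. Since $k_n/\gamma_n\to0$ uniformly, the second equation of (3.2) gives $u(t)\in W$ for almost every $t$.

Integrating (3.3) yields

$$
\limsup_n\int_0^1\big(Q(u_n)+\gamma_n^{-1}|k_n|^2\big)dt\le0 .
$$

By lower semicontinuity, $(\lambda(X)-1)\int_0^1\|u\|^2dt\le0$, so $u=0$. The same inequality now gives $\int_0^1E_n\,dt\to0$. But $E_n(1)\le e^2\int_0^1E_n\,dt$ by (3.3), a contradiction.

Finally, if $y^*$ solves the uncontrolled equation, then $(y^*,0)$ is a solution. If $y^*$ does not depend on time, the time-one map is a contraction in the norm $E^{1/2}$. Its unique fixed point is an equilibrium. $\Box$

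## 4. The number of devices

### 4.1. Upper bounds

We first stabilize with a continuum of devices and then replace it by finitely many. The replacement uses the lower barrier argument of Batson, Spielman and Srivastava [14]; see also [15]. We apply it to an operator which is indefinite before the devices are added. "Positive definite" means bounded below by a positive constant.

**Lemma 4.1.** *Let $H$ be self-adjoint on $L^2(\Omega_L)$. Let $\nu\neq0$ be a finite measure on $\mathbb R^d$ and put $S=\int\sigma_x\otimes\sigma_x\,d\nu(x)$. Suppose that $H+S$ is positive definite, and let*

$$
\Phi=\int\big((H+S)^{-1}\sigma_x,\sigma_x\big)\,d\nu(x).
$$

*For every integer $J>\Phi$ there are points $x_1,\dots,x_J$ such that $H+\gamma\sum_j\sigma_{x_j}\otimes\sigma_{x_j}$ is positive definite, where $\gamma=\nu(\mathbb R^d)/(J-\Phi)$.*

**Proof.** Start from $M=H+S$. In each of $J$ steps we subtract $S/J$ and add one term $\gamma\,\sigma_x\otimes\sigma_x$. We keep $M$ positive definite with $\operatorname{tr}(SM^{-1})\le\Phi$.

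Let $b_i\ge0$ be the eigenvalues of $M^{-1/2}SM^{-1/2}$. Since $\sum b_i\le\Phi<J$, the operator $M'=M-S/J$ is positive definite. The corresponding eigenvalues for $M'$ are $b_i'=b_i/(1-b_i/J)$. The trace has therefore increased by

$$
\delta=\sum(b_i'-b_i)=J^{-1}\sum b_ib_i'.
$$

By the Sherman–Morrison formula, adding $\gamma\,\sigma_x\otimes\sigma_x$ to $M'$ decreases the trace by

$$
\frac{(M'^{-1}SM'^{-1}\sigma_x,\sigma_x)}{\gamma^{-1}+(M'^{-1}\sigma_x,\sigma_x)}.
$$

The $\nu$-integral of the denominator is $J-\Phi+\sum b_i'\le J+\delta$. By the Cauchy–Schwarz inequality and $\sum b_i\le J$, the integral of the numerator is

$$
\sum b_i'^2=\sum b_ib_i'+J^{-1}\sum b_ib_i'^2\ge J\delta+\delta^2 .
$$

So the decrease is at least $\delta$ for some $x$. $\Box$

The next lemma shows that the boundary costs few devices. The uniqueness statement in its proof is a form of F. John's support theorem, see [18].

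**Lemma 4.2.** *For every $\eta>0$ there is $T$ such that, for all large $L$ and all $u\in H^1(\Omega_L)$,*

$$
\int_{\Sigma_1}|u|^2\le\eta\|u\|_{H^1(\Omega_L)}^2+T\int_{\Sigma_T}|\sigma*u|^2 .
$$

**Proof.** Let $\mathcal H$ be the space of $F\in L^2(\mathbb R^d,(1+|x|)^{-d-1}dx)$ which vanish on $B_{r+1}$. We claim that $F\in\mathcal H$ and $\sigma*F=0$ imply $F=0$.

Write $\hat\sigma(\xi)=p(|\xi|^2)$ with $p$ entire. The distribution $\hat F$ is supported on the spheres $|\xi|^2=z$, where $z>0$ runs over the zeros of $p$. Let $z$ be a zero of order $m$. Then $p(|\xi|^2)/(|\xi|^2-z)^m$ is entire, so it is the transform of some $\tau$ supported in $\overline{B_r}$ [19, Theorem 7.3.2].

The function $\tau*F$ solves $(-\Delta-z)^m(\tau*F)=0$ and hence is real analytic. It vanishes on $B_1$, so it vanishes identically. Since $\hat\tau\ne0$ on the sphere $|\xi|^2=z$, we get $\hat F=0$ near that sphere. This proves the claim.

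The domains $\Omega_L$, $L\ge1$, are uniformly Lipschitz. Thus extension by zero is uniformly bounded from $H^1(\Omega_L)$ to $H^{1/4}(\mathbb R^d)$. We can therefore fix a compactly supported mollifier $\varphi$ with $\|u-\varphi*u\|^2\le\eta\|u\|_{H^1(\Omega_L)}^2$.

By the exterior cone condition, there is $a$ such that for large $L$ the balls $B(z,a)$, $z\in Z$, cover $\Sigma_1$, where

$$
Z=\{z\in\mathbb Z^d\cap\Sigma_a:\ B(z,r+1)\cap\Omega_L=\emptyset\}.
$$

The map $F\mapsto\varphi*F$ is compact from $\mathcal H$ to $L^2(B_a)$. Hence, for some $n$,

$$
\|\varphi*F\|_{L^2(B_a)}^2\le\eta\|F\|_{\mathcal H}^2+n\|\sigma*F\|_{L^2(B_n)}^2,\qquad F\in\mathcal H .
$$

Indeed, a weak limit of normalized counterexamples would contradict the claim. Apply this inequality to $F=u(z+\cdot)$ and sum over $z\in Z$. The lemma follows with $C_d\eta$ in place of $\eta$. $\Box$

**Theorem 4.3.** *Assume (I)–(IV).*

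*(a) Let $t>0$ be such that $|\xi|^2-1+ts(\xi)>0$ for all $\xi$; every large $t$ has this property. Then*

$$
\limsup_{D\to0}\frac{J_\sigma(D)}{N(D)}\le\frac1{\omega_d}\int_{\mathbb R^d}\frac{t\,s(\xi)}{|\xi|^2-1+t\,s(\xi)}\,d\xi. \tag{4.1}
$$

*(b) Let $X\subset\mathbb R^d$ be a periodic discrete set of density $\rho$. Suppose that for some $\gamma,c>0$*

$$
Q(u)+\gamma\sum_{x\in X}|(\sigma*u)(x)|^2\ge c\|u\|^2,\qquad u\in H^1(\mathbb R^d). \tag{4.2}
$$

*Then, for some $T$ and all large $L$, the set $X\cap(\Omega_L\cup\Sigma_r)$ becomes stabilizing after adding $O(L^{d-1})$ points of $\Sigma_T$. In particular $\limsup J_\sigma(D)/N(D)\le\rho/\rho_0$.*

**Proof.** Let $P(u)=t\|\sigma*u\|^2$ in case (a), and $P(u)=\gamma\sum_X|\sigma*u|^2$ in case (b). In both cases $P$ is a bounded form on $L^2(\mathbb R^d)$, and $Q+P\ge c\|\cdot\|^2$ on $H^1(\mathbb R^d)$ for some $c>0$.

Apply this to $\chi u$, where $u\in H^1(\Omega_L)$ and $\chi=\min(1,\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega_L))$. Young's inequality gives

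$$
(1+c)\|u\|^2\le(1+c/4)\big(\|\nabla u\|^2+P(u)\big)+C\int_{\Sigma_1}|u|^2 .
$$

By Lemma 4.2 there are $T,c'>0$, independent of large $L$, such that

$$
Q(u)+P(u)+T\int_{\Sigma_T}|\sigma*u|^2\ge c'\|u\|^2,\qquad u\in H^1(\Omega_L). \tag{4.3}
$$

In case (b), use Lemma 4.1 with the operator $H$ of the form $Q+P$ and with $\nu=T\mathbf 1_{\Sigma_T}dx$. By (4.3), $\Phi=O(L^{d-1})$. The averaging in that lemma lets us choose the points in $\Sigma_T$. The resulting set has $\lambda>1$, and Theorem 3.1(b) applies.

In case (a), take $H=A$ and $\nu=(t\mathbf 1_{\Omega_L\cup\Sigma_r}+T\mathbf 1_{\Sigma_T})dx$. Then $\|(A+S)^{-1}\|\le1/c'$, and $J_\sigma(D)\le\Phi+1$. It remains to compute $\Phi$.

Define $\psi\in H^2(\mathbb R^d)$ by $\hat\psi=\hat\sigma/(|\xi|^2-1+ts)$. Choose $\psi_\epsilon\in C_c^\infty(B_a)$ with $\|\psi-\psi_\epsilon\|_{H^2}\le\epsilon$. If $x\in\Omega_L\setminus\Sigma_{a+2r+T}$, then $A+S$ acts on $\psi_\epsilon(\cdot-x)$ as the Fourier multiplier $|\xi|^2-1+ts$. Hence

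$$
(A+S)\psi_\epsilon(\cdot-x)=\sigma_x+O(\epsilon),\qquad \big((A+S)^{-1}\sigma_x,\sigma_x\big)=(\psi,\sigma)+O(\epsilon).
$$

The remaining $x$ contribute $O(L^{d-1})$ to $\Phi$. Therefore $\Phi/|\Omega_L|\to t(\psi,\sigma)$, and Plancherel's formula gives (4.1). $\Box$

The profile in the next statement is a Kaiser–Bessel window, known from tomography [16].

**Corollary 4.4.** *Assume (I)–(III). For $R\ge1$ the profile $\sigma_R(x)=I_0\big(\sqrt{R^2-|x|^2}\big)\mathbf 1_{|x|\le R}$ satisfies (IV), and*

$$
\limsup_{D\to0}J_{\sigma_R}(D)/N(D)\le1+C_dR^{-2}.
$$

**Proof.** Let $\mathcal J_\mu$ be the Bessel function and $j_\mu(v)=\mathcal J_\mu(\sqrt v)/v^{\mu/2}$. This function is entire, and $j_\mu'=-j_{\mu+1}/2$. The transform of $(R^2-|x|^2)^k\mathbf 1_{|x|\le R}$ is

$$
(2\pi)^{d/2}\,2^kk!\,R^{d+2k}\,j_{d/2+k}(R^2|\xi|^2).
$$

Summing the power series of $I_0$ and using Taylor's formula, we find that $\hat\sigma_R$ is a positive multiple of $p(v)$, where

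$$
v=R^2(|\xi|^2-1),\qquad p=j_{d/2}/j_{d/2}(0).
$$

For $v\le0$ all terms of the series $p(v)=1+|v|/(2d+4)+\cdots$ are nonnegative. So (IV) holds. Moreover, $P=(d+2)p^2$ satisfies $P(v)\ge2|v|$ and $P(v)\ge c(1+v^4)$ for $v\le0$. For $v\ge1$ we have $P(v)\le Cv^{-(d+1)/2}$.

Choose $t$ so that $ts=R^{-2}P(v)$. This $t$ is allowed in (4.1), and the integrand becomes $P/(v+P)$. For $v<0$ it is at most $1+2|v|/P$. In the variable $v$, the measure $d\xi/\omega_d$ is $\frac d2R^{-2}(1+v/R^2)^{d/2-1}dv$. Thus the right side of (4.1) is at most

$$
1+\frac d{2R^2}\Big(\int_{-\infty}^0\frac{2|v|}{P}\,dv+\int_0^\infty\frac{P}{v+P}(1+v)^{d/2-1}dv\Big).
$$

Both integrals are finite. $\Box$

### 4.2. The lower bound

**Theorem 4.5.** *Assume (I)–(IV). There is $\varepsilon>0$, depending only on $d$ and $\sigma$, such that*

$$
\liminf_{D\to0}J_\sigma(D)/N(D)\ge1+\varepsilon .
$$

The idea is that any arrangement wastes a fixed fraction of its constraints on stable frequencies just outside the unit sphere.

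**Proof.** By Theorem 3.1(a), a stabilizing set $X$ has $\lambda(X)\ge1$. Put $b=2r+\pi\sqrt d+1$. Then

$$
\text{every cube of side } b \text{ in }\Omega_L\text{ contains a point of }X. \tag{4.4}
$$

Otherwise the first Dirichlet eigenfunction of the concentric cube of side $b-2r$ would give $\lambda(X)<1$.

Let $\mathcal C\subset\Omega_L$ be an open cube of side $\ell=2bn$. We shall find $\varepsilon_0>0$ and $n_0$, depending only on $d$ and $\sigma$, such that

$$
\#(X\cap\mathcal C)\ge(\rho_0+\varepsilon_0)\ell^d\qquad\text{for }n\ge n_0. \tag{4.5}
$$

The theorem follows by packing $\Omega_L$ with such cubes. We identify $\mathcal C$ with a torus, with frequency lattice $\Gamma=(2\pi/\ell)\mathbb Z^d$. Constants $C$ depend only on $d$ and $\sigma$.

*Step 1: an evenly spread subset.* Divide $\mathcal C$ into $n^d$ cells of side $2b$. Choose one point of $X$ in the central cube of side $b$ of each cell, and call the resulting set $Y$. The devices $\sigma_z$, $z\in Y$, are supported in $\mathcal C$. Put $m(k)=n^{-d}\sum_{z\in Y}e^{-ik\cdot z}$ for $k\in\Gamma$. Then $m(0)=1$, and

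$$
M:=\sum_{0<|k|\le\varrho}|m(k)|^2\le C\varrho^2,\qquad0<\varrho\le3. \tag{4.6}
$$

To see this, let $p(x)=\sum_{0<|k|\le\varrho}\overline{m(k)}e^{-ik\cdot x}$. Its mean over $Y$ is $M$, its mean over $\mathcal C$ is zero, and $\ell^{-d}\|p\|^2=M$. The Sobolev inequality on each cell gives

$$
M\le Cn^{-d}\sum_{\text{cells}}\sup|\nabla p|\le C\ell^{-d/2}\|\nabla p\|_{H^d}\le C\varrho M^{1/2},
$$

which proves (4.6).

*Step 2: the wasted constraints.* Let $\zeta\in(\frac12,1)$ avoid the countably many values $|\xi|^2$ with $\xi\in\Gamma$, $n\in\mathbb N$. Put $q(\xi)=|\xi|^2-\zeta$, and let $G=(-\Delta-\zeta)^{-1}$ on the torus. We claim that for large $n$ there is a subspace $V_+\subset\operatorname{span}\{\sigma_z:z\in Y\}$ with

$$
\dim V_+\ge3\varepsilon_0\ell^d,\qquad(Gv,v)>0\ \text{ for }0\ne v\in V_+, \tag{4.7}
$$

where $\varepsilon_0>0$ does not depend on $\zeta$.

For a small $\delta>0$ define the following subsets of $\Gamma$:

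$$
\begin{aligned}
\Gamma_+&=\{0<q\le\delta^6\}, & \Gamma_0&=\{-\delta^7\le q<0\},\\
\Gamma_1&=\{-\delta^5\le q<-\delta^7\}, & \Gamma_2&=\{q<-\delta^5\}.
\end{aligned}
$$

A convex set $K\subset B_2$ contains $(\ell/2\pi)^d|K|+O(\ell^{d-1})$ points of $\Gamma$, uniformly in $K$. Hence, for large $n$, the number $n_+=\#\Gamma_+$ is comparable to $\delta^6\ell^d$, and $\#\Gamma_0\le C\delta n_+$. By (IV), $s\ge s_0>0$ on $\Gamma_+$ for all small $\delta$. Let $s_1=\sup s$.

For $a\in\mathbb C^{\Gamma_+}$, extended by zero to $\Gamma$, put

$$
v_a=n^{-d}\sum_{z\in Y}\Big(\sum_{\theta\in\Gamma_+}a_\theta e^{i\theta\cdot z}\Big)\sigma_z,\qquad (Ha)(\xi)=\sum_{\theta\in\Gamma_+,\ \theta\ne\xi}m(\xi-\theta)a_\theta .
$$

Then $\hat v_a=\hat\sigma\cdot(a+Ha)$ on $\Gamma$. We need two Hilbert–Schmidt bounds:

$$
\|H\|^2_{HS(\Gamma_+\to\Gamma_2)}\le Cn_+,\qquad\|H\|^2_{HS(\Gamma_+\to\Gamma_+\cup\Gamma_1)}\le C\delta^2n_+ . \tag{4.8}
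$$

The first follows from (4.6) with $\varrho=3$. The left side of the second is at most

$$
\sum_{0<|k|\le3}|m(k)|^2\,\#\{\theta\in\Gamma_+:|q(\theta+k)|\le\delta^5\}.
$$

By (4.6), the terms with $|k|\le\delta$ contribute at most $C\delta^2n_+$. If $|k|>\delta$, the counted points satisfy $|2\theta\cdot k+|k|^2|\le2\delta^5$, so they lie in a slab of width $2\delta^4$. Since $d\ge2$, such a slab contains at most a fraction $C\delta^2$ of any sphere of radius between $\frac12$ and $2$. Its intersection with the shell $\{0<q\le\delta^6\}$ is a difference of two convex sets. So the count is at most $C\delta^2n_+$ for large $n$, uniformly in $k$. This proves (4.8).

Now restrict $a$ by the conditions $Ha=0$ on $\Gamma_0$. In the identity $\ell^d(Gv_a,v_a)=\sum_\Gamma|\hat v_a|^2/q$, drop the terms with $q>\delta^6$. We obtain

$$
\delta^6\ell^d(Gv_a,v_a)\ge\frac{s_0}2|a|^2-\mathcal R(a),
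$$

where

$$
\mathcal R(a)=s_0\sum_{\Gamma_+}|Ha|^2+\frac{s_1}\delta\sum_{\Gamma_1}|Ha|^2+s_1\delta\sum_{\Gamma_2}|Ha|^2 .
$$

By (4.8), the nonnegative form $\mathcal R$ has trace at most $C\delta n_+$. Hence $\mathcal R(a)\le\frac{s_0}4|a|^2$ on a subspace of codimension at most $C\delta n_+$.

Fix $\delta$ so small that the two restrictions together have codimension at most $n_+/2$. On the remaining subspace, $(Gv_a,v_a)>0$ for $a\neq0$. In particular $a\mapsto v_a$ is injective there, and its image is the space $V_+$ of (4.7).

*Step 3: counting.* Fix $\zeta$ with $\rho_0\zeta^{d/2}>\rho_0-\varepsilon_0$. On the torus let $Q_\zeta(u)=\|\nabla u\|^2-\zeta\|u\|^2$. Then $Q_\zeta(u,Gv)=(u,v)$, and $Q_\zeta$ is positive definite on $GV_+$.

From each trigonometric polynomial with frequencies in $\{q<0\}$, subtract its $Q_\zeta$-orthogonal projection onto $GV_+$. This can only decrease $Q_\zeta$. We obtain a space $U$ with

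$$
\dim U\ge(\rho_0-\varepsilon_0)\ell^d,\qquad U\perp V_+,\qquad Q_\zeta<0\text{ on }U\setminus\{0\}.
$$

Choose Lipschitz cutoffs with $\chi^2+\tilde\chi^2=1$ and $|\nabla\chi|^2+|\nabla\tilde\chi|^2\le1-\zeta$. Let $\chi=0$ within distance $r$ of $\partial\mathcal C$, and let $\chi=1$ outside a boundary layer whose width does not depend on $n$. Impose three sets of conditions on $u\in U$:

1. $\tilde\chi u$ has mean zero on each cube of a grid of mesh between $\frac12$ and $1$;
2. $((1-\chi)u,\sigma_z)=0$ for $z\in Y$;
3. $(\chi u,\sigma_x)=0$ for $x\in X\cap\mathcal C$.

The first two sets contain $O(\ell^{d-1})$ nontrivial conditions. The second implies $\chi u\perp V_+$. Hence the third adds at most $\#(X\cap\mathcal C)-\dim V_+$ independent conditions.

Suppose that $u\ne0$ satisfies all of them. Then $Q(\tilde\chi u)\ge0$ by Poincaré's inequality, and $Q(\chi u)\ge0$ because $\lambda(X)\ge1$. On the other hand,

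$$
Q(\chi u)+Q(\tilde\chi u)=Q(u)+\int\big(|\nabla\chi|^2+|\nabla\tilde\chi|^2\big)|u|^2\le Q_\zeta(u)<0 .
$$

This contradiction shows that $\#(X\cap\mathcal C)\ge\dim U+\dim V_+-O(\ell^{d-1})$, and (4.5) follows. $\Box$

## 5. The locations of devices

A family of sets $X_D$ is a *lattice placement* if $X_D\cap\Omega$ coincides with a translated lattice outside a boundary strip. The width of the strip, in the original variables, must tend to zero with $D$. The lattice may depend on $D$.

Recall that $\Delta_2=\pi/\sqrt{12}$, $\Delta_3=\pi/\sqrt{18}$, and $\Delta_d<1$ for $d\ge2$. The next theorem adapts the aliasing argument of [10].

**Theorem 5.1.** *Assume (I)–(IV). Every stabilizing lattice placement satisfies*

$$
\liminf_{D\to0}\#X_D/N(D)\ge1/\Delta_d .
$$

*For rectangular lattices the bound is $2^d/\omega_d$.*

**Proof.** Work in the rescaled variables, with the origin at a point of the lattice $\Lambda$ deep inside $\Omega_L$. Let $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. Suppose that, along a sequence $L\to\infty$, there are $k\in\Lambda^*$ with $0<|k|\le2-\eta$, where $\eta\in(0,1)$ is fixed. Passing to a multiple, we may assume $|k|\ge\frac12$.

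Fix $0\ne\varphi\in C_c^\infty$, let $\varphi_a=a^{-d/2}\varphi(\cdot/a)$, and put

$$
\psi=e^{-ik\cdot x/2}\varphi_a,\qquad\tilde\sigma=e^{-ik\cdot x}\sigma,\qquad u=\tilde\sigma*\psi-e^{ik\cdot x}(\sigma*\psi).
$$

Then $u$ has compact support, and $\sigma*u=(1-e^{ik\cdot x})(\sigma*\tilde\sigma*\psi)$ vanishes on $\Lambda$. As $a\to\infty$, uniformly in $k$,

$$
u=-2i\,\hat\sigma(k/2)\sin(k\cdot x/2)\,\varphi_a+o(1)\quad\text{in }H^1 .
$$

So the Rayleigh quotient of $u$ is $|k|^2/4+o(1)$, which is less than one for a fixed large $a$. This contradicts Theorem 3.1(a) for large $L$.

Hence the balls of radius $1-o(1)$ about the points of $\Lambda^*$ are disjoint. The density of $\Lambda$ is therefore

$$
(2\pi)^{-d}\operatorname{covol}(\Lambda^*)\ge(1-o(1))\rho_0/\Delta_d .
$$

In the rectangular case $\operatorname{covol}(\Lambda^*)\ge2^d-o(1)$. By (4.4), the Voronoi cells of $\Lambda$ have bounded diameter. So $\#X_D$ is at least $(1-o(1))|\Omega_L|$ times the density. $\Box$

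By Corollary 4.4, for the profile $\sigma_R$ with large $R$, every lattice placement can be improved by a fixed percentage. We now show that the same happens for discs, the devices used in [1].

For the rest of this section, $d=2$ and $\sigma$ is the indicator of $\overline{B_3}$, normalized by $\hat\sigma(0)=1$. Then $s(\xi)=\phi(|\xi|^2)$, where

$$
\phi(t)=\big(2\mathcal J_1(z)/z\big)^2,\qquad z=3\sqrt t .
$$

For a lattice $\Gamma$ and a coset $\theta+\Gamma$ which avoids the unit circle, put

$$
K(\theta)=\sum_{\xi\in\theta+\Gamma}\frac{s(\xi)}{|\xi|^2-1}.
$$

**Lemma 5.2.** *Let $\Gamma$ be a hexagonal lattice with minimal distance at least 2. Then $K(\theta)<-0.01$ for $|\theta|<1$, and $K(\theta)<-0.38$ for $|\theta|^2=\frac13$. If the minimal distance is 2 and $\theta_*$ is the centre of a lattice triangle, then $0<K(\theta_*)<0.6$.*

**Proof.** We use three properties of $\phi$.

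- We have $\phi'=-36\mathcal J_1\mathcal J_2/z^3$. The functions $\mathcal J_1/z$ and $\mathcal J_2/z^2$ are positive and decreasing for $z<3.83$. Also $\mathcal J_1(3)=0.33905\ldots$ and $\mathcal J_2(3)=0.48609\ldots$. Hence $\phi$ decreases on $[0,\frac32]$, $\phi(1)<0.052$, and $\phi'\le-0.219$ on $[0,1]$.
- For $t\ge\frac32$ we have $\phi(t)\le0.018$. Indeed, $\phi(\frac32)<0.003$, and the largest value of $(2\mathcal J_1/z)^2$ beyond its first zero is approximately $0.0175$.
- For $t\ge\frac32$ we have $\phi(t)\le0.1\,t^{-3/2}$. This follows from $\mathcal J_1(z)^2\le2/(\pi\sqrt{z^2-1})$ [20, §13.74].

Let $t_1\le t_2\le\cdots$ be the squared norms of the points $\xi_i\in\theta+\Gamma$. We have $t_1+\dots+t_n\ge\frac1n\sum_{i<j\le n}|\xi_i-\xi_j|^2$. Among any four lattice points, some pair has squared distance at least 12. Therefore

$$
t_1+t_2\ge2,\qquad t_1+t_2+t_3\ge4,\qquad t_1+\dots+t_4\ge8 .
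$$

If $t_1<1$, this gives $t_3>\frac32$ and $t_4>\frac73$. At $\theta_*$ we have $t_1=t_2=t_3=\frac43$ and $t_4=\frac{16}3$. Comparing areas of discs gives $\sqrt{t_n}\ge\sqrt n-1$. With $g(t)=0.1\,t^{-3/2}/(t-1)$, in all these cases

$$
\sum_{n\ge4}\frac{\phi(t_n)}{t_n-1}\le5g(\tfrac73)+g(4)+0.2\int_2^\infty\frac{d\varrho}{\varrho^3(\varrho-1)}<0.13 .
$$

Moreover, each term with $t_n\ge\frac32$ is at most $0.036$.

Let $t_1=1-a<1$. The first term of $K$ is at most $-\phi(1)/a-0.219$. Since $t_2\ge1+a$, the second is at most $\max(\phi(1)/a,\,0.036)$. Hence

$$
K\le-0.219+0.072+0.13<-0.01 .
$$

If $t_1=\frac13$, then $t_2\ge\frac53$. The inequality $2\mathcal J_1(z)/z\ge1-z^2/8$ gives $\phi(\frac13)\ge\frac{25}{64}$. So $K\le-\frac{75}{128}+0.202<-0.38$.

Finally, $0<K(\theta_*)\le9\phi(1)+0.13<0.6$. $\Box$

**Theorem 5.3.** *Assume (I)–(III) with $d=2$, and let the devices be discs of radius $3\sqrt D$.*

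*(a) There are stabilizing hexagonal lattice placements with $\limsup\#X_D/N(D)$ arbitrarily close to $1/\Delta_2$.*

*(b) Nevertheless, $\limsup_{D\to0}J_\sigma(D)/N(D)<1/\Delta_2$. The improvement is achieved by a periodic distortion of the hexagonal lattice, supplemented near the boundary.*

**Proof.** Let $M_1,M_2,M_3$ be unit vectors with sum zero. Let $\Gamma$ be generated by $2M_1$ and $2M_2$, and let $\Lambda$ be the lattice with $\Lambda^*=\Gamma$. The density of $\Lambda$ is $\rho_0/\Delta_2$.

*Step 1: the undistorted lattice.* For $u\in H^1(\mathbb R^2)$ and $\theta\in\mathbb T=\mathbb R^2/\Gamma$, put

$$
Q_\theta=\sum(|\xi|^2-1)|\hat u(\xi)|^2,\qquad V_0(\theta)=\sum\hat\sigma(\xi)\hat u(\xi),\qquad V_1(\theta)=\sum i\xi\,\hat\sigma(\xi)\hat u(\xi).
$$

All sums are over $\xi\in\theta+\Gamma$. Then $(2\pi)^2Q(u)=\int_{\mathbb T}Q_\theta\,d\theta$. Let $v=\sigma*u$. Up to a common constant, $V_0$ and $V_1$ are the Fourier series of the sequences $v|_\Lambda$ and $\nabla v|_\Lambda$.

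If the coset avoids the unit circle, then

$$
Q_\theta\ge|V_0(\theta)|^2/K(\theta), \tag{5.1}
$$

where the right side is read as zero if $K(\theta)=0$. When the coset has no point in the unit disc, this is the Cauchy–Schwarz inequality. Otherwise $Q_\theta$ is nondegenerate with exactly one negative square. The vector $z=\hat\sigma/(|\xi|^2-1)$ satisfies $Q_\theta(z)=K<0$ and $Q_\theta(\hat u,z)=V_0$. So $Q_\theta$ is positive definite on $\{V_0=0\}$, and applying this to $\hat u-(V_0/K)z$ gives (5.1).

Consider the forms $F_\theta=Q_\theta+200|V_0|^2$. By (5.1) and Lemma 5.2, they are positive definite when the coset avoids the circle. If it meets the circle, then $Q_\theta\ge0$. If it does so in exactly one point, then $F_\theta$ is still positive definite, since $\hat\sigma\ne0$ there. It meets the circle twice only when $\theta\equiv M_i$. In that case the kernel of $F_\theta$ consists of the vectors supported at $\pm M_i$ with $\hat u(-M_i)=-\hat u(M_i)$.

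On the fibres of $H^1$, each $F_\theta$ is a compact perturbation of the squared norm, and it depends continuously on $\theta$. So the positivity is uniform outside any neighbourhood of the three points $M_i$.

If $\Gamma$ is replaced by $(1+\eta)\Gamma$ with $\eta>0$, no coset meets the circle twice. Then (4.2) holds for $X=\Lambda/(1+\eta)$, and Theorem 4.3(b) proves (a).

*Step 2: the distortion.* The midpoints of the sides of a lattice triangle represent the classes of $M_1,M_2,M_3$. They lie at distance $1/\sqrt3$ from its centre $\theta_*$. Hence each point $\pm\theta_*+M_j$ is congruent to a point of squared norm $\frac13$. By (5.1) and Lemma 5.2, $Q_\theta\ge h(\theta)|V_0|^2$ almost everywhere, where

$$
h=\tfrac53\ \text{ near }\pm\theta_*,\qquad h=-\tfrac83\ \text{ near }\pm\theta_*+M_j,\qquad h=-100\ \text{ elsewhere}.
$$

Choose $q_l\in\mathbb Q\Gamma$ close to $\theta_*-M_l$, for $l=1,2,3$, so that the 18 points $M_i\pm q_l$ are distinct in $\mathbb T$. The point $M_i\pm q_l$ is near $\pm\theta_*$ if $i=l$. Otherwise it is near $\pm\theta_*+M_j$, where $j$ is the third index. Since $M_i\cdot M_l=-\frac12$ for $i\ne l$, we get for every $i$

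$$
\sum_{l,\pm}(M_i\cdot M_l)^2\,h(M_i\pm q_l)=2\cdot\tfrac53-4\cdot\tfrac14\cdot\tfrac83=\tfrac23. \tag{5.2}
$$

Define the periodic sets

$$
X_\epsilon=\{x+\epsilon\,\omega(x):x\in\Lambda\},\qquad\omega(x)=\sum_{l=1}^3M_l\cos(q_l\cdot x).
$$

*Step 3: strict positivity.* We claim that for small $\epsilon$ the set $X_\epsilon$ satisfies (4.2) with $\gamma=\epsilon^{-4}$ and $c=\epsilon^3$. Otherwise, along a sequence $\epsilon\to0$, there are $u=u_\epsilon$ such that

$$
\|u\|=1,\qquad Q(u)\le\epsilon^3,\qquad\|v\|_{\ell^2(X_\epsilon)}=O(\epsilon^2).
$$

Since $\hat\sigma(\xi)=O(|\xi|^{-3/2})$, the functions $v$ are bounded in $H^{5/2}(\mathbb R^2)$. Hence $\sum_{x\in\Lambda}\|v\|^2_{C^{1,1/4}(B(x,1))}$ is bounded. Taylor's formula gives $v=-\epsilon\,\omega\cdot\nabla v+o(\epsilon)$ in $\ell^2(\Lambda)$, that is,

$$
V_0=-\frac\epsilon2\sum_{l,\pm}M_l\cdot V_1(\,\cdot\mp q_l)+o(\epsilon)\quad\text{in }L^2(\mathbb T). \tag{5.3}
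$$

In particular $\int_{\mathbb T}F_\theta\,d\theta\to0$. By Step 1, up to an error $o(1)$ in $H^1$, the function $\hat u$ is supported in shrinking neighbourhoods of the points $\pm M_i$ and satisfies $\hat u(\xi-2M_i)=-\hat u(\xi)$ near $M_i$. Consequently

$$
V_1=\sum_i\alpha_iM_i+o(1)\quad\text{in }L^2(\mathbb T).
$$

Here the scalar functions $\alpha_i$ are supported in shrinking neighbourhoods of $M_i$, and $\sum\|\alpha_i\|^2$ has a positive limit.

Insert this in (5.3). For small $\epsilon$ the 18 resulting terms have disjoint supports. By (5.2),

$$
(2\pi)^2Q(u)\ge\int_{\mathbb T}h|V_0|^2d\theta=\frac{\epsilon^2}6\sum_i\|\alpha_i\|^2+o(\epsilon^2).
$$

This contradicts $Q(u)\le\epsilon^3$ and proves the claim.

*Step 4: dilation.* Fix such an $\epsilon$. The left side of (4.2) for $X_\epsilon$ is then coercive on $H^1$. Consider the same form for $(1+\eta)X_\epsilon$, with the same discs, and substitute $x\mapsto(1+\eta)x$. We return to $X_\epsilon$, with coefficients changed by $O(\eta)$ and with $\sigma$ replaced by $\sigma((1+\eta)\,\cdot)$. This profile tends to $\sigma$ in $L^2$ as $\eta\to0$, so the change is small as a form on $H^1$.

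Thus (4.2) holds for $(1+\eta)X_\epsilon$ with some $\eta>0$. The density of this set is $(1+\eta)^{-2}\rho_0/\Delta_2$, and Theorem 4.3(b) proves (b). $\Box$

## 6. The numerical prototypes revisited

We return to the original variables. Experiment 1 of [1] uses $\Omega=(-1,1)^2$, $D=0.01$, $y^*=0$ and $f(y)=y-y^3$. We take the devices to be the discs $\mathcal B_j$ inscribed in the cells of the uniform $n\times n$ grid, with $n=4,6,8$. With the parameters of [1], the control term is $\frac{16}\pi\sum\kappa_j\mathbf 1_{\mathcal B_j}$, and

$$
\beta_j\kappa_j'+\kappa_j=-10\operatorname{sat}(5\bar y_j).
$$

Here $\bar y_j$ is the mean of $y$ over $\mathcal B_j$, and $\operatorname{sat}$ is truncation to $[-1,1]$. The reported final errors are $1.3$, $0.36$ and $5.6\cdot10^{-8}$. The lags are not specified there.

The region $|y|\le4$, $|\kappa_j|\le10$ is invariant, because $4^3-4>160/\pi$. We modify $f$ outside $[-4,4]$ so that (II) holds.

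**Theorem 6.1.** *With 16 or 36 devices, the zero state is unstable for all lags and switching functions satisfying (III). With 64 devices, the parameters above and a common lag $\beta\le1$, every solution starting in the invariant region tends to zero.*

**Proof.** The function $\cos(n\pi(x^{(1)}+1)/2)$ of the first coordinate has mean zero on every disc. Hence $\lambda\le Dn^2\pi^2/4$, which is less than one for $n\le6$. Theorem 3.1(a) gives the first assertion.

For the second we use a Lyapunov function of the kind known for FitzHugh–Nagumo systems [21]. Let $F'=f$ and $W'(m)=\frac{160}\pi\operatorname{sat}(5m)$. Applying $\beta\partial_t+1$ to (1.1) gives, for $t>0$,

$$
\beta y_{tt}+y_t-\beta\big(D\Delta+f'(y)\big)y_t=D\Delta y+f(y)-\sum_jW'(\bar y_j)\mathbf 1_{\mathcal B_j}. \tag{6.1}
$$

Testing with $y_t$ and using $\beta\le1$, we get

$$
\frac d{dt}\Big(\frac\beta2\|y_t\|^2+\frac D2\|\nabla y\|^2-\int F(y)+\sum_j|\mathcal B_j|W(\bar y_j)\Big)\le-3\beta\int y^2y_t^2 .
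$$

The expression in brackets is bounded below, so $\partial_t(y|y|)\in L^2(\Omega\times(1,\infty))$. The orbit is precompact. On every trajectory in its $\omega$-limit set, $y$ is therefore independent of time.

Test (6.1) with such a $y$. Since $W'(m)m\ge12m^2$ for $|m|\le4$,

$$
D\|\nabla y\|^2-\|y\|^2+12\sum_j|\mathcal B_j|\bar y_j^2+\int y^4\le0. \tag{6.2}
$$

On one cell, let $a$ be the mean of $y$ and $b^2$ its variance. The Cauchy–Schwarz inequality gives $(\bar y_j-a)^2\le(4/\pi-1)b^2$, so $a^2+b^2\le2\bar y_j^2+1.55b^2$. By Poincaré's inequality, the mean of $D|\nabla y|^2$ on the cell is at least $0.16\pi^2b^2\ge1.57b^2$.

Thus the first three terms of (6.2) have a nonnegative sum, and $y=0$. Hence $y(t)\to0$, and then $\kappa(t)\to0$. $\Box$

## 7. Concluding remarks

In one dimension, adjacent intervals of length slightly below $\pi\sqrt D$ give $\lambda>1$ by Wirtinger's inequality, so equally spaced devices approach the number of unstable modes. The loss caused by lattice locations appears only for $d\ge2$.

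Several questions remain open. We have not proved that $J_\sigma(D)/N(D)$ converges, nor that the rate $R^{-2}$ in Corollary 4.4 is sharp. The gain in Theorem 3.1(b) and the saving in Theorem 5.3(b) come from compactness arguments and are not explicit. Finally, for discs of radius $3\sqrt D$ we know that no lattice placement is asymptotically optimal, but we do not know what an optimal arrangement looks like.
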